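\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Hn}{\mathcal{H}_0}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\ale}{\alpha_{\mathrm e}}
\newcommand{\alc}{\alpha_{\mathrm c}}

\title{Online multiple testing with e-processes:\\ measuring dependence instead of assuming it}
\author{Claude}
\date{Autonomous unpublished manuscript}

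\begin{document}
\maketitle

\begin{abstract}
Experiments that overlap in time or share data have dependent outcomes. The LORD and SAFFRON algorithms need assumptions on this dependence to control the false discovery rate (FDR), whereas e-LOND needs none but tests at much smaller levels. We show how to obtain both advantages when the hypotheses are tested with supermartingales in a common filtration. The realized covariation of these supermartingales is observable, and it yields a finite-sample, time-uniform bound on the number of false discoveries under arbitrary dependence. The resulting algorithm, which may announce a discovery late, always controls the FDR and contains e-LOND at a chosen share of the level. Suppose that the experiments have small increments, effects of stable sign and vanishing average correlation, at explicit rates. Then, however much they overlap, the algorithm eventually reports every discovery of LORD or SAFFRON run at a slightly lower level, provided that these discoveries accrue at a linear rate. The same bound certifies the Benjamini--Hochberg procedure on a reused dataset. Finally, we give independent experiments on which our algorithm makes discoveries at a linear rate almost surely, while any algorithm that has the same time-uniform guarantee at level $\alpha$ and sees only the stopped e-values does so with probability at most $2\alpha$.
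\end{abstract}

\tableofcontents

\section{Introduction}

Experiments seldom take turns. A company keeps many A/B tests open on the same users, and a laboratory asks many questions of each new sample. Hypotheses $H_1,H_2,\dots$ thus arrive in a stream, and the data for each of them arrive in a stream too. An unknown subset $\Hn\subseteq\mathbb N$ of the hypotheses is null. At each time $s$ we announce a set of discoveries $\D_s$, and we never retract one. As in \citet{fischer2024}, a discovery may be announced after its experiment has ended. We aim for the guarantee
\begin{equation}\label{eq:goal}
\E\Big[\sup_s \FDP(\D_s)\Big]\le\alpha,\qquad\text{where}\quad \FDP(\D):=\frac{|\D\cap\Hn|}{|\D|\vee1}
\end{equation}
is the \emph{false discovery proportion}. This bounds the \emph{false discovery rate} (FDR), the expected FDP, at every fixed time and at every stopping time.

Two families of algorithms address this problem. LORD \citep{javanmard2018,ramdas2017} and SAFFRON \citep{ramdas2018} can sustain a constant rate of discovery, but their FDR guarantees require independence or a specified dependence structure. The e-LOND algorithm of \citet{xu2024} is valid under any dependence. However, it tests the $t$th hypothesis at a level of at most $\alpha t\gamma_t$ for a summable sequence $(\gamma_t)$, so its levels cannot stay away from zero even if every hypothesis is rejected. \citet{xu2024} close by asking whether their approach can be extended to LORD and to adaptive algorithms such as SAFFRON.

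Having to choose between the two families is most costly when the dependence is probably weak, but nobody can prove it. Some examples follow.
\begin{itemize}
\item \textbf{Concurrent experiments.} Most pairs of tests that share users may be nearly uncorrelated, yet any pair could respond to the same shock.
\item \textbf{Data reuse.} Thousands of hypotheses are tested on the same records. Correlation may be confined to small clusters that are not known in advance.
\item \textbf{Local dependence of unknown range.} Neighboring hypotheses are dependent, and the analyst cannot supply the lag that the algorithms of \citet{zrnic2021} require.
\end{itemize}
The main contribution of this paper is to show that, for sequentially collected data, weak dependence need not be assumed. It can be certified from the data with a finite-sample guarantee.

\paragraph{E-values vs.\ their paths.} An e-value is usually the final value of a process that tracks the evidence against a hypothesis. The e-LOND algorithm and its refinements keep this one number per experiment. The paths say more. If null experiments produce far more false discoveries than expected, then, except with small probability, their evidence must have moved together along the way. We can look for such joint movement without knowing which hypotheses are null. In exchange, we assume that the evidence processes are supermartingales in a common filtration (Section~\ref{sec:model}). This is stronger than the marginal validity that e-LOND needs, but it does not restrict the dependence among observations made at the same time.

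\paragraph{Our contributions.} We make four contributions, all in this setting.
\begin{enumerate}
\item \emph{An observable bound on false discoveries under arbitrary dependence.} With probability $1-\delta$ and at all times, the number of false discoveries is at most the usual LORD or SAFFRON estimate plus a radius of order $\sqrt{Q\ell}+(B+1)\ell$ (Theorem~\ref{thm:bound}). Here $Q$ is the total realized covariation of the experiments, $B$ is the most that they could jointly lose in one round, and $\ell$ is $\log(1/\delta)$ plus an iterated logarithm.

\item \emph{The robustness of e-LOND with the discoveries of LORD and SAFFRON.} Our algorithm, CERT, satisfies \eqref{eq:goal} under arbitrary dependence and contains e-LOND at a chosen share of $\alpha$ (Theorem~\ref{thm:cert}). For experiments with small increments and effects of stable sign, $Q$ tracks the true, unknown covariances (Theorem~\ref{thm:cov}). Suppose that each experiment has a bounded variance budget and that the average correlation among the first $t$ is $o(1/\log\log t)$. Then CERT eventually reports every discovery of LORD or SAFFRON, provided that these run at a slightly lower level and make discoveries at a linear rate (Corollary~\ref{cor:power}). The overlap among the experiments is unrestricted.

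\item \emph{A certificate for Benjamini--Hochberg.} On a reused dataset, we bound the FDP of the uncorrected Benjamini--Hochberg (BH) procedure, applied to supermartingale p-values, by its nominal level plus an observable term. Under similar regularity conditions, this term is at most $\sqrt{\Delta/R}+n^{-1/4}$ up to logarithms and the variance budget. Here $n$ is the sample size, $R$ the number of discoveries, and $\Delta$ the largest row sum of absolute correlations (Theorem~\ref{thm:bh}).

\item \emph{The paths are necessary.} We exhibit independent experiments on which CERT makes discoveries at a linear rate almost surely. Any algorithm that satisfies \eqref{eq:goal} under arbitrary dependence and sees only the stopped e-values does so with probability at most $2\alpha$. The same construction shows that the iterated logarithm in our condition cannot be dropped (Theorem~\ref{thm:lower}).
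\end{enumerate}
Under strong dependence the certificate may never be granted. CERT then remains valid, but we only guarantee the discoveries of e-LOND.

\paragraph{Outline.} Section~\ref{sec:model} sets up the model, and Section~\ref{sec:cert} presents the bound and the algorithm. Section~\ref{sec:power} studies power, and Section~\ref{sec:bh} treats BH. We discuss related work in Section~\ref{sec:related}, give the deferred proofs in Section~\ref{sec:proofs}, and conclude in Section~\ref{sec:conclusion}. The lower bound is in Appendix~\ref{sec:lower}.

\section{Doubly sequential inference in a common filtration}\label{sec:model}

We formalize the doubly sequential framework of \citet{robertson2023} and \citet{xu2024} as follows. Time runs in rounds $s=1,2,\dots$, and the filtration $(\F_s)$ contains everything observed in all experiments. A quantity indexed by $s$ is \emph{predictable} if it is $\F_{s-1}$-measurable. Experiments are numbered in order of launch, and $t(s)<\infty$ of them have been launched by round $s$. Each one runs for an interval of rounds. The decisions to launch and to continue are predictable and otherwise arbitrary.

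The evidence against $H_j$ after round $s$ is
\[
M_j(s):=\prod_{r\le s}\big(1+\xi_j(r)\big),\qquad M_j(0)=1 .
\]
The \emph{return} $\xi_j(s)\ge-1$ is observed in round $s$, and it is zero when experiment $j$ is not running. Our only assumption for error control is that
\begin{equation}\label{eq:null}
\E[\xi_j(s)\mid\F_{s-1}]\le0\qquad\text{for all }s\text{ and all }j\in\Hn .
\end{equation}
Each null $M_j$ is then a nonnegative supermartingale, so the following classical fact applies to it.

\begin{fact}[Optional stopping and the inequality of \citet{ville1939}]\label{fact:ville}
Let $(K_s)$ be a nonnegative supermartingale with $K_0=1$. Then $\E[K_\tau\ind{\tau<\infty}]\le1$ for every stopping time $\tau$, and $\Prob(\sup_sK_s\ge x)\le1/x$ for every $x>0$.
\end{fact}

Thus a stopped $M_j$ is an e-value, and $P_j(s):=1/\max_{0\le r\le s}M_j(r)$ is a p-value. By \emph{arbitrary dependence} we mean that nothing is assumed beyond \eqref{eq:null}. The returns within a round may have any joint law, this law may change in response to the past, and the non-null returns are unrestricted.

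We also take as given predictable numbers $b_j(s)\ge0$ with $\xi_j(s)\ge-b_j(s)$. The choice $b_j(s)=1$ is always available, and smaller bounds usually come from the design.

For example, let each round reveal an independent record, from which experiment $j$ computes a score $X_j(s)\in[-1,1]$ whose mean is nonpositive under $H_j$. Then $\xi_j(s)=bX_j(s)$ satisfies \eqref{eq:null} for any $b\in(0,1]$, however the scores of one record are related. For an experiment with $n$ observations, the usual bet $b$ is of order $n^{-1/2}$ \citep{waudby2024}. Condition \eqref{eq:null} can fail if one experiment sees a record that another uses later. In that case the rounds should be indexed by records, as in Section~\ref{sec:bh}.

\section{CERT: FDR control via realized covariation}\label{sec:cert}

\subsection{Prior work: the LORD, SAFFRON and e-LOND algorithms}

A \emph{base algorithm} predictably picks a level $\alpha_j\in(0,1)$ when experiment $j$ is launched. Its discovery set is
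\[
\R_s:=\{j\le t(s):P_j(s)\le\alpha_j\}.
\]
We say that it is of \emph{LORD type at level $q$} if, for all $s$,
\begin{equation}\label{eq:lord}
\sum_{j\le t(s)}\alpha_j\le q\,(|\R_s|\vee1).
\end{equation}
It is of \emph{SAFFRON type at level $q$} if it also picks $\lambda_j\in(0,1-\alpha_j]$ at launch and, for all $s$,
\begin{equation}\label{eq:saffron}
\sum_{j\le t(s)}\frac{\alpha_j}{1-\lambda_j}\ind{P_j(s)>\lambda_j}\le q\,(|\R_s|\vee1).
\end{equation}
The left sides estimate the number of false discoveries. LORD, SAFFRON and their asynchronous versions \citep{zrnic2021} are designed around these invariants.

Let $(\gamma_j)$ be fixed nonnegative numbers with sum at most one. Given e-values $E_1,E_2,\dots$, the e-LOND algorithm at level $\alpha$ rejects $H_j$ if $\alpha\gamma_j(d+1)E_j\ge1$, where $d$ counts its discoveries among $H_1,\dots,H_{j-1}$.

\subsection{A bound on the number of false discoveries}

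We treat each test as an investment in its evidence process. Let $w_j(s)\ge0$ be predictable \emph{stakes}, equal to zero when experiment $j$ is not running. Define the \emph{gain} of an experiment and the \emph{realized covariation} of a pair of experiments by
\[
G_j(s):=\sum_{r\le s}w_j(r)\xi_j(r),\qquad C_{jk}(s):=\sum_{r\le s}w_j(r)w_k(r)\xi_j(r)\xi_k(r).
\]
Our bound uses three observable quantities:
\[
\Vhat_s(\D):=\sum_{j\le t(s)}\big(\ind{j\in\D}-G_j(s)\big)_+,\qquad
Q_s:=\sum_{j,k}|C_{jk}(s)|,\qquad
B_s:=\max_{r\le s}\sum_jw_j(r)b_j(r).
\]
For $\delta\in(0,1)$, define the radius
\begin{equation}\label{eq:rad}
\rad_\delta(Q,B):=3\sqrt{Q\ell}+(4B+2)\ell,\qquad\text{where}\quad
\ell:=\log\frac{\big(2+\log_2(1+2B+\sqrt Q)\big)^2}{\delta}.
\end{equation}
Our first main result is the following.

\begin{theorem}\label{thm:bound}
Assume \eqref{eq:null}, and fix any predictable stakes. With probability at least $1-\delta$, for all $s$ and all $\D\subseteq\{1,\dots,t(s)\}$,
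\[
|\D\cap\Hn|\le\Vhat_s(\D)+\rad_\delta(Q_s,B_s).
\]
\end{theorem}

The proof rests on two observations. First,
\begin{equation}\label{eq:key}
|\D\cap\Hn|=\sum_{j\in\Hn,\,j\le t(s)}\big(\ind{j\in\D}-G_j(s)\big)+\sum_{j\in\Hn}G_j(s)\ \le\ \Vhat_s(\D)+\sum_{j\in\Hn}G_j(s).
\end{equation}
Second, the total gain of the nulls has nonpositive drift under any dependence, and its quadratic variation is $\sum_{j,k\in\Hn}C_{jk}(s)$. We cannot compute this sum, but it is at most $Q_s$. The full proof is in Section~\ref{sec:proof-bound}. It remains valid if $Q_s$ is replaced by any other upper bound on $\max_S\sum_{j,k\in S}C_{jk}(s)$.

We now choose stakes for which $\Vhat_s$ recovers the familiar estimates. For $c>0$ and $x>1$, \emph{holding $c$ units until $x$} means staking $cM_j(s-1)$ while experiment $j$ runs and $\max_{r<s}M_j(r)<x$. The \emph{LORD stakes} hold $\alpha_j$ units until $1/\alpha_j$. The \emph{SAFFRON stakes} additionally hold $\alpha_j\lambda_j/(1-\lambda_j)$ units until $1/\lambda_j$.

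\begin{lemma}\label{lem:stakes}
With the LORD stakes, $\Vhat_s(\R_s)$ is at most the left side of \eqref{eq:lord}. With the SAFFRON stakes, it is at most the left side of \eqref{eq:saffron}.
\end{lemma}
\begin{proof}
Let $\tau$ be the first time at which $M_j\ge x$. Holding $c$ units until $x$ gains $c\,(M_j(s\wedge\tau)-1)$, which is at least $c(x-1)$ if $\tau\le s$ and at least $-c$ otherwise. The first holding therefore gains at least $\ind{j\in\R_s}-\alpha_j$. The second gains at least $\alpha_j$ if $P_j(s)\le\lambda_j$, and at least $-\alpha_j\lambda_j/(1-\lambda_j)$ otherwise. Both claims follow by substituting these bounds into $\Vhat_s$.
\end{proof}

\subsection{The CERT algorithm}

CERT runs a base algorithm in the background and releases its discoveries whenever Theorem~\ref{thm:bound} certifies them. It also runs e-LOND. We split the level as $\alpha=\ale+\alc+\delta$, where $\ale\ge0$ and $\alc,\delta>0$.

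\begin{algo}[CERT]
The inputs are a base algorithm with its stakes, the sequence $(\gamma_j)$, and $\ale,\alc,\delta$. Start from $\D=\emptyset$. After each round $s$:
\begin{enumerate}
\item If $\Vhat_s(\R_s)+\rad_\delta(Q_s,B_s)\le\alc|\R_s|$, add all of $\R_s$ to $\D$.
\item While some launched $j\notin\D$ satisfies $\ale\gamma_j(|\D|+1)M_j(s)\ge1$, add the smallest such $j$ to $\D$.
\item Announce $\D_s:=\D$.
\end{enumerate}
\end{algo}

Updating $Q_s$ takes $O(c^2)$ operations in a round with $c$ running experiments. Our second main result, proved in Section~\ref{sec:proof-cert}, is the following.

\begin{theorem}\label{thm:cert}
Assume \eqref{eq:null}. For any base algorithm and any predictable stakes, CERT has the following properties.
\begin{enumerate}
\item[(a)] $\E[\sup_s\FDP(\D_s)]\le\alpha$.
\item[(b)] For every $s$, the set $\D_s$ contains the discoveries of e-LOND at level $\ale$ applied to $M_1(s),\dots,M_{t(s)}(s)$.
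\item[(c)] We have $\D_s\supseteq\R_s$ for all large $s$ on the event that $|\R_s|\to\infty$,
\begin{equation}\label{eq:cond}
\limsup_s\frac{\Vhat_s(\R_s)}{|\R_s|}<\alc,\qquad\text{and}\qquad
\Big(\frac{Q_s}{|\R_s|^2}+\frac{B_s}{|\R_s|}\Big)\log\log|\R_s|\to0 .
\end{equation}
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:stakes}, the first condition in \eqref{eq:cond} is automatic for a base algorithm of LORD or SAFFRON type at a level $q<\alc$. Since $\ale$ and $\delta$ can be as small as we like, any $q<\alpha$ can be accommodated. When (c) applies, only finitely many of the base algorithm's discoveries are delayed.

\section{Power under weak dependence}\label{sec:power}

We now show when the second condition in \eqref{eq:cond} holds. The assumptions of this section concern power only. CERT controls the FDR whether or not they hold, and it is never told the correlations.

\begin{assumption}\label{ass:reg}
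There are constants $n_j$, $b_j$ and $1\le\kappa_1\le\kappa_2\le\cdots$ for which the following hold.
\begin{enumerate}
\item[(i)] Experiment $j$ runs for at most $n_j$ rounds, $|\xi_j(s)|\le b_j$, and $n_jb_j^2\le\kappa_j$. We use $b_j(s)=b_j$.
\item[(ii)] For each $j$, the conditional mean $\mu_j(s):=\E[\xi_j(s)\mid\F_{s-1}]$ is either nonnegative for all $s$ or nonpositive for all $s$.
\end{enumerate}
\end{assumption}

We call $\kappa_j$ the \emph{variance budget}. The example of Section~\ref{sec:model}, with i.i.d.\ records and bets of order $n_j^{-1/2}$, satisfies the assumption with bounded $\kappa_j$, whatever the effect sizes.

The unobservable counterpart of $Q_s$ is
\[
Q^\circ_s:=\sum_{j,k}\Big|\sum_{r\le s}w_j(r)w_k(r)\,\Cov\big(\xi_j(r),\xi_k(r)\mid\F_{r-1}\big)\Big| .
\]
Let $a_j(s):=|G_j(s)|\vee\max_{r\le s}w_j(r)$ be the size of the $j$th position. Our third main result says that the dependence can be measured after the fact.

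\begin{theorem}\label{thm:cov}
Under Assumption~\ref{ass:reg}, for any predictable stakes and any $\beta\in(0,1)$, the following holds with probability at least $1-\beta$. For all $s$, with $t=t(s)$ and $L_t:=\log(8t^3/\beta)$,
\[
|Q_s-Q_s^\circ|\le\big(1+6\sqrt{\kappa_tL_t}\big)\Big(\sum_{j\le t}a_j(s)\Big)\Big(\sum_{j\le t}a_j(s)b_j\Big).
\]
\end{theorem}

The proof is in Section~\ref{sec:proof-cov}. For positions of constant size and bounded $\kappa_t$, the error in $Q_s/t^2$ is of order $\sqrt{(\log t)/n}$ when each $b_j$ is of order $n^{-1/2}$. The number of experiments may thus be far larger than their sample size.

Let $\rho_{jk}\in[0,1]$ be constants such that $|\Cov(\xi_j(s),\xi_k(s)\mid\F_{s-1})|\le\rho_{jk}b_jb_k$ for all $s$. Any bound on the absolute conditional correlation will do. Put $\bar\rho_t:=t^{-2}\sum_{j,k\le t}\rho_{jk}$ and $\bar b_t:=t^{-1}\sum_{j\le t}b_j$. Let $c_s$ be the largest number of experiments that run in any one round up to $s$.

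\begin{corollary}\label{cor:power}
Let Assumption~\ref{ass:reg} hold with $\sup_jb_j<\infty$, let $t(s)\to\infty$, and run CERT with the LORD or SAFFRON stakes. Suppose that at least one of the following holds:
\begin{align}
\big(\kappa_t\bar\rho_t+\bar b_t\sqrt{\kappa_t\log t}\,\big)\log\log t&\to0 &&\text{(weak dependence, any overlap),}\label{eq:weak}\\
\kappa_{t(s)}\,c_s\log\log t(s)\,/\,t(s)&\to0 &&\text{(limited overlap, any dependence).}\label{eq:overlap}
\end{align}
Then $\D_s\supseteq\R_s$ for all large $s$, almost surely on the event that
\[
\liminf_s\frac{|\R_s|}{t(s)}>0\qquad\text{and}\qquad\limsup_s\frac{\Vhat_s(\R_s)}{|\R_s|}<\alc .
\]
\end{corollary}

For bounded $\kappa_t$, condition \eqref{eq:weak} holds if the average correlation is $o(1/\log\log t)$ and $n_j$ grows faster than $\log j\,(\log\log j)^2$. This covers local dependence with any unknown lag of order $o(t/\log\log t)$.

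\section{Application: Benjamini--Hochberg on a reused dataset}\label{sec:bh}

Suppose that $m$ hypotheses are tested on the same $n$ records. We take the records as rounds, so that every experiment runs in rounds $1,\dots,n$. Write $P_j:=P_j(n)$.

The BH procedure at level $q\in(0,1)$ \citep{bh1995} finds the largest $R\ge0$ such that at least $R$ p-values are at most $qR/m$. It rejects those hypotheses, of which there are exactly $R$. The standard protection against dependence divides $q$ by about $\log m$ \citep{by2001}. We instead leave BH unchanged and report a bound on its error.

For $i=1,\dots,m$, let $Q^{(i)}$ and $B^{(i)}$ be the values of $Q_n$ and $B_n$ for the LORD stakes with the constant level $\alpha_j=qi/m$. Define
\[
\varepsilon:=\rad_{\delta/m}\big(Q^{(R)},B^{(R)}\big)/R\quad\text{if }R\ge1,\qquad\varepsilon:=0\quad\text{if }R=0 .
\]

\begin{theorem}\label{thm:bh}
\begin{enumerate}
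\item[(a)] Under \eqref{eq:null} alone, the FDP of BH is at most $q+\varepsilon$ with probability at least $1-\delta$.
\item[(b)] Suppose also that Assumption~\ref{ass:reg} holds with $n_j=n$, $b_j=b\le1$ and $\kappa_j=\kappa$. Let $\Delta:=1\vee\max_j\sum_k\rho_{jk}$. There is a universal constant $C$ such that, with probability at least $1-\delta$,
\[
\varepsilon\le C\sqrt\kappa\,\log^2\!\Big(\frac{3\kappa m}{\delta}\Big)\bigg(\sqrt{\frac{\Delta}{R\vee1}}+n^{-1/4}\bigg).
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof-bh}. By (a), reporting the BH discoveries only when $q+\varepsilon\le\alpha-\delta$ controls the FDR at level $\alpha$ under arbitrary dependence. By (b), when $q<\alpha-\delta$ this check passes with high probability once $R/\Delta$ and $n$ exceed a polynomial in $\kappa$, $\log(m/\delta)$ and $1/(\alpha-\delta-q)$. The discoveries may be sparse, since $m$ enters only through the logarithm.

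\begin{remark}
If an unending stream of prespecified hypotheses reuses the dataset, replace $\delta$ by $\delta/(m(m+1))$. Theorem~\ref{thm:bh} then holds simultaneously for BH applied to the first $m$ hypotheses, for all $m$. These discovery sets need not be nested.
\end{remark}

\section{Related work}\label{sec:related}

\paragraph{Online multiple testing.} The closest work is that of \citet{xu2024}, whose argument we reuse for step 2 of CERT. \citet{fischer2024} allowed late discoveries and showed that e-LOND satisfies \eqref{eq:goal}. \citet{xu2026} improved e-LOND through closure and compound e-values. These algorithms act on the stopped e-values, so Theorem~\ref{thm:lower}(a) applies to them. \citet{zhang2025} and \citet{kuang2026} developed e-value analogues of LORD and SAFFRON, which also act on the stopped e-values. \citet{zrnic2021} control a modified FDR when the conflicting experiments are specified. \citet{katsevich2020}, \citet{xu2022} and \citet{meah2024} give time-uniform bounds on false discoveries when each null p-value is valid given the earlier decisions. Their martingales are indexed by hypotheses, which is why they restrict the dependence. Ours is indexed by real time.

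\paragraph{E-processes in a common filtration.} \citet{wang2025} explain the difference between validity in each experiment's own filtration and validity in a global one. Running maxima of e-processes are studied by \citet{tavyrikov2025} and, in a common filtration, in \citet{common2026}. \citet{deheide2026} develops closure principles for online hypotheses with evolving evidence. To our knowledge, the realized covariation of the processes has not been used to adapt an error bound to the dependence that is present.

\paragraph{Adapting to dependence.} It is well known that average correlation governs the fluctuations of the number of false discoveries for Gaussian statistics \citep{efron2007,fan2012,azriel2015}. \citet{fithian2022} calibrate BH to a known dependence structure. Permutation methods adapt to unknown dependence in finite samples \citep{hemerik2019,blanchard2020}, for a fixed family of hypotheses whose null data satisfy a joint invariance. Theorem~\ref{thm:bound} needs no invariance, and it allows experiments to be launched and stopped adaptively. The concentration argument that it uses, a bound in terms of realized quadratic variation together with a union over scales, is standard \citep{fan2015,howard2021}. The new step is to apply it to the unknown set of nulls through \eqref{eq:key} and the observable bound $Q_s$.

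\section{Omitted proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:bound}}\label{sec:proof-bound}

Let $g(r):=\sum_{j\in\Hn}w_j(r)\xi_j(r)$. Then $g(r)\ge-B_r$, the bound $B_r$ is predictable, and $\E[g(r)\mid\F_{r-1}]\le0$ by \eqref{eq:null}. Moreover,
\begin{equation}\label{eq:qv}
\sum_{r\le s}g(r)=\sum_{j\in\Hn}G_j(s),\qquad\sum_{r\le s}g(r)^2=\sum_{j,k\in\Hn}C_{jk}(s)\le Q_s .
\end{equation}
For each integer $i\ge1$, define
\[
K^{(i)}_s:=\prod_{r\le s}\Big(1+2^{-i}g(r)\,\ind{2B_r\le2^i}\Big).
\]
Every factor is at least $1/2$ and has conditional mean at most one, so $K^{(i)}$ is a nonnegative supermartingale. By Fact~\ref{fact:ville} and a union bound, with probability at least $1-\delta$ we have $K^{(i)}_s\le i(i+1)/\delta$ for all $i$ and $s$. We work on this event.

If $2^i\ge2B_s$, then all indicators in $K_s^{(i)}$ equal one, because $B_r$ is nondecreasing. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, it follows from \eqref{eq:qv} that
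\begin{equation}\label{eq:scale}
\sum_{j\in\Hn}G_j(s)\le2^{-i}Q_s+2^i\log\frac{i(i+1)}{\delta}\qquad\text{whenever }2^i\ge2B_s .
\end{equation}

Let $\ell$ be as in \eqref{eq:rad} for $(Q_s,B_s)$, and note that $\ell\ge\log4>1$. Put $y:=\max\{1,2B_s,\sqrt{Q_s/\ell}\}$, and choose $i\ge1$ with $y\le2^i\le2y$. Then $i(i+1)\le(2+\log_2y)^2$ and $y\le1+2B_s+\sqrt{Q_s}$, so the logarithm in \eqref{eq:scale} is at most $\ell$. Hence
\[
\sum_{j\in\Hn}G_j(s)\le\frac{Q_s}{y}+2y\ell\le\sqrt{Q_s\ell}+2\ell\Big(1+2B_s+\sqrt{Q_s/\ell}\Big)=\rad_\delta(Q_s,B_s).
\]
Combining this with \eqref{eq:key} proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:cert}}\label{sec:proof-cert}

(a) We count the false discoveries from the two steps separately.

The sets $\R_s$ are nested. Hence everything added in step 1 up to round $s$ lies in $\R_{s'}\subseteq\D_s$, where $s'\le s$ is the last round in which the certificate was granted. On the event of Theorem~\ref{thm:bound},
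\[
|\R_{s'}\cap\Hn|\le\alc|\R_{s'}|\le\alc|\D_s| .
\]
Step 1 therefore contributes at most $\alc$ to $\FDP(\D_s)$, for all $s$, on that event. It contributes at most one on the complement, which has probability at most $\delta$.

Let $\sigma_j$ be the round in which step 2 adds $j$, with $\sigma_j=\infty$ if it never does. This is a stopping time. If $\D$ had $d$ elements just before $j$ was added, then for all $s\ge\sigma_j$,
\[
\frac1{|\D_s|}\le\frac1{d+1}\le\ale\gamma_jM_j(\sigma_j).
\]
Step 2 therefore contributes at most $\ale\sum_{j\in\Hn}\gamma_jM_j(\sigma_j)\ind{\sigma_j<\infty}$ for all $s$. By Fact~\ref{fact:ville}, this has mean at most $\ale$. Adding the two contributions gives $\E[\sup_s\FDP(\D_s)]\le\alc+\delta+\ale=\alpha$.

(b) Suppose not, and let $j$ be the first e-LOND discovery that is missing from $\D_s$. The $d$ earlier e-LOND discoveries lie in $\D_s$, so
\[
\ale\gamma_j(|\D_s|+1)M_j(s)\ge\ale\gamma_j(d+1)M_j(s)\ge1 .
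\]
Step 2 would then not have stopped, which is a contradiction.

(c) On the stated event, $B_s$ and $\sqrt{Q_s}$ are eventually at most $|\R_s|$, so $\ell=O(\log\log|\R_s|)$. The second condition in \eqref{eq:cond} then gives $\rad_\delta(Q_s,B_s)=o(|\R_s|)$. By the first condition, the certificate is granted for all large $s$.\qed

\subsection{Proofs of Theorem~\ref{thm:cov} and Corollary~\ref{cor:power}}\label{sec:proof-cov}

We need a form of the Azuma--Hoeffding inequality that scales with the largest realized weight.

\begin{lemma}\label{lem:azuma}
Let $(X_r)$ be adapted with $|X_r|\le x_r$, where $(x_r)$ is predictable and $\sum_rx_r^2\le v$ for a constant $v$. Let $(y_r)$ be predictable and nonnegative, and let $L>0$. With probability at least $1-2e^{-L}$, for all $s$,
\[
\Big|\sum_{r\le s}y_r\big(X_r-\E[X_r\mid\F_{r-1}]\big)\Big|\le2\sqrt{2vL}\,\max_{r\le s}y_r .
\]
\end{lemma}
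\begin{proof}
We may assume that $v>0$. Put $y^*_r:=\max_{i\le r}y_i$ and $y_0^*:=0$. With $0/0:=0$, define
\[
Z_s:=\sum_{r\le s}\frac{y_r}{y_r^*}\big(X_r-\E[X_r\mid\F_{r-1}]\big).
\]
By Hoeffding's lemma, $\exp(\eta Z_s-\eta^2\sum_{r\le s}x_r^2/2)$ is a supermartingale for every real $\eta$. Fact~\ref{fact:ville} with $\eta=\pm\sqrt{2L/v}$ gives $\sup_s|Z_s|\le\sqrt{2vL}$ with probability at least $1-2e^{-L}$. By summation by parts, the sum in the lemma equals
\[
\sum_{r\le s}y_r^*(Z_r-Z_{r-1})=y_s^*Z_s-\sum_{r\le s}(y_r^*-y_{r-1}^*)Z_{r-1}.
\]
Its absolute value is at most $2y_s^*\sup_r|Z_r|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
We write $a_j$ for $a_j(s)$ and suppress the argument $r$ inside sums. For each $k$, apply Lemma~\ref{lem:azuma} with $L=L_k$ in two ways:
\begin{itemize}
\item with $X_r=\xi_k$, $y_r=w_k$ and $v=\kappa_k$;
\item for each $j\le k$, with $X_r=\xi_j\xi_k$, $y_r=w_jw_k$ and $v=\kappa_k(b_j\wedge b_k)^2$.
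\end{itemize}
The second choice of $v$ is valid because the two experiments share at most $n_j\wedge n_k$ rounds, and $(n_j\wedge n_k)b_j^2b_k^2\le\kappa_k(b_j\wedge b_k)^2$. The total failure probability is at most $\sum_k4ke^{-L_k}=(\beta/2)\sum_kk^{-2}\le\beta$. We work on the event that all these bounds hold.

Decompose the realized covariation as
\[
C_{jk}(s)=\sum_{r\le s}w_jw_k\Cov(\xi_j,\xi_k\mid\F_{r-1})
+\underbrace{\sum_{r\le s}w_jw_k\big(\xi_j\xi_k-\E[\xi_j\xi_k\mid\F_{r-1}]\big)}_{N_{jk}}
+\underbrace{\sum_{r\le s}w_jw_k\mu_j\mu_k}_{T_{jk}} .
\]
Then $|Q_s-Q_s^\circ|\le\sum_{j,k}(|N_{jk}|+|T_{jk}|)$. The second family of bounds gives
\begin{equation}\label{eq:noise}
\sum_{j,k}|N_{jk}|\le2\sqrt{2\kappa_tL_t}\sum_{j,k}a_ja_k(b_j\wedge b_k)\le2\sqrt{2\kappa_tL_t}\Big(\sum_ja_j\Big)\Big(\sum_ja_jb_j\Big).
\end{equation}

Next, $\mu_j$ does not change sign, so the first family of bounds gives
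\[
\sum_{r\le s}w_j|\mu_j|=\Big|G_j(s)-\sum_{r\le s}w_j(\xi_j-\mu_j)\Big|\le\big(1+2\sqrt{2\kappa_tL_t}\big)a_j .
\]
In each round $r\le s$ we also have $\sum_jw_j|\mu_j|\le\sum_ja_jb_j$. Therefore
\begin{equation}\label{eq:drift}
\sum_{j,k}|T_{jk}|\le\sum_{r\le s}\Big(\sum_jw_j|\mu_j|\Big)^2\le\big(1+2\sqrt{2\kappa_tL_t}\big)\Big(\sum_ja_j\Big)\Big(\sum_ja_jb_j\Big).
\end{equation}
Adding \eqref{eq:noise} and \eqref{eq:drift}, and using $4\sqrt2\le6$, completes the proof.
\end{proof}

We record two deterministic consequences of Assumption~\ref{ass:reg}. Since $(n_j\wedge n_k)b_jb_k\le\kappa_t$ for $j,k\le t=t(s)$,
\begin{equation}\label{eq:det}
Q_s^\circ\le\kappa_t\sum_{j,k\le t}\rho_{jk}a_ja_k,\qquad B_s\le\sum_{j\le t}a_jb_j .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Each holding in the LORD and SAFFRON stakes has $cx\le1$. Its stake is thus at most one, and its gain is at most $1+b_j$ in absolute value. Hence $a_j\le2(1+b_j)$, which is bounded. Write $t=t(s)$. By Theorem~\ref{thm:cert}(c), it suffices to show that $(Q_s/t^2+B_s/t)\log\log t\to0$.

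Suppose that \eqref{eq:weak} holds. Almost surely, the conclusion of Theorem~\ref{thm:cov} holds for some $\beta>0$. Together with \eqref{eq:det}, it gives
\[
Q_s/t^2+B_s/t=O\big(\kappa_t\bar\rho_t+\bar b_t\sqrt{\kappa_t\log t}\,\big),
\]
as required.

Suppose instead that \eqref{eq:overlap} holds. Then $B_s=O(c_s)$, and the Cauchy--Schwarz inequality gives
\[
Q_s\le\sum_{r\le s}\Big(\sum_jw_j|\xi_j|\Big)^2\le c_s\sum_{j\le t}\sum_{r\le s}w_j^2\xi_j^2=O(c_s\kappa_tt).
\]
This again gives the required limit.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bh}}\label{sec:proof-bh}

(a) For each $i\le m$, apply Theorem~\ref{thm:bound} with error probability $\delta/m$ and the LORD stakes at level $qi/m$. By Lemma~\ref{lem:stakes}, with probability at least $1-\delta$,
\[
|\{j\in\Hn:P_j\le qi/m\}|\le qi+\rad_{\delta/m}\big(Q^{(i)},B^{(i)}\big)\qquad\text{for all }i\le m .
\]
If $R\ge1$, take $i=R$ and divide by $R$. If $R=0$, the FDP is zero.

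(b) Apply Theorem~\ref{thm:cov} with $\beta=\delta/m$ to each of the same $m$ choices of stakes, and work on the event that all the conclusions hold. Assume that $R\ge1$, and consider the stakes at level $u:=qR/m$. Every stake on $H_j$ is at most $1\wedge(u/P_j)$, and $|G_j(n)|$ is at most $1+b$ times the largest stake. Hence $a_j\le2\,(1\wedge(u/P_j))$.

By the maximality of $R$, the $i$th smallest p-value exceeds $qi/m$ for every $i>R$. With $\Lambda:=1+\log(m/R)$, this gives
\[
\sum_ja_j\le2\Big(R+\sum_{R<i\le m}\frac Ri\Big)\le2R\Lambda,\qquad\sum_{j,k}\rho_{jk}a_ja_k\le2\Delta\sum_ja_j\le4\Delta R\Lambda .
\]
By Theorem~\ref{thm:cov} and \eqref{eq:det}, with $L=\log(8m^4/\delta)$,
\[
Q^{(R)}\le4\kappa\Delta R\Lambda+28\sqrt{\kappa L}\,bR^2\Lambda^2,\qquad B^{(R)}\le2bR\Lambda .
\]

Put $J:=\log(3\kappa m/\delta)\ge1$. The stakes are at most one, so $Q^{(R)}\le\kappa m^2$ and $B^{(R)}\le m$. Thus $L$, $\Lambda$ and the quantity $\ell$ in the radius are all at most a universal constant times $J$. Substituting into \eqref{eq:rad} and using $b\le\sqrt{\kappa/n}$, we obtain, for a universal $C'$,
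\[
\varepsilon\le C'\Big(J\sqrt{\frac{\kappa\Delta}{R}}+J^{7/4}\sqrt\kappa\,n^{-1/4}+J^2\sqrt{\frac\kappa n}+\frac JR\Big).
\]
Each of the four terms is at most $\sqrt\kappa\,J^2\big(\sqrt{\Delta/R}+n^{-1/4}\big)$.\qed

\section{Conclusion}\label{sec:conclusion}

When evidence accumulates in a common filtration, its paths show whether false discoveries can have clustered. CERT uses this to control the FDR under arbitrary dependence and, under the conditions of Corollary~\ref{cor:power}, to recover the discoveries of LORD and SAFFRON. This answers the question of \citet{xu2024} for these two algorithms in the doubly sequential setting with late discoveries allowed.

Several questions remain. We have not optimized constants or run simulations, and the certificate is useful only once there are many discoveries. We do not claim that the rate $n^{-1/4}$ in Theorem~\ref{thm:bh} is optimal, and a spectral bound in place of $Q_s$ may improve it. It would also be valuable to interpolate between LORD and e-LOND under strong dependence, and to extend the method to the false coverage rate.

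\appendix
\section{The paths and the iterated logarithm are necessary}\label{sec:lower}

\paragraph{The design.} Fix $u\in(0,1/5]$, positive integers $K_g$, and integers $0=t_0<t_1<\cdots$ with $t_{g+1}\le2t_g$ for $g\ge1$. Group $g$ consists of experiments $t_{g-1}+1,\dots,t_g$, which are launched together once group $g-1$ has finished.

Each experiment $j$ in group $g$ is a sequential probability ratio test. It observes a walk $Y_j$ with steps $\pm1$, started at zero and stopped at $\pm K_g$. Its evidence is $M_j=z^{Y_j}$, where $z:=u^{-1/K_g}$. The stopped e-value $E_j$ is either $1/u$, in which case we say that the experiment \emph{wins}, or $u$. We use the bound $b_j=z-1$.

A \emph{null walk} steps up with probability $1/(1+z)$, which makes $M_j$ a martingale. By optional stopping, it wins with probability $p_0:=u/(1+u)$. An \emph{alternative walk} steps up with probability $z/(1+z)$ and wins with probability $1-p_0$.

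In the \emph{benchmark}, all experiments are independent. Each is a non-null with an alternative walk with probability $1/4$, and a null with a null walk otherwise. Wins are then i.i.d.\ with probability
\[
p:=\frac{1+3u}{4(1+u)}\in\Big[\frac14,\frac13\Big].
\]

Let $\D^g\subseteq\{1,\dots,t_g\}$ be an algorithm's discovery set when group $g$ finishes. We call the algorithm \emph{outcome-based} if $\D^g$ is a function of $E_1,\dots,E_{t_g}$ and of independent randomization. It may know the design and the benchmark. We call it \emph{valid} if it satisfies \eqref{eq:goal} for every null set and every joint law of the walks that obeys \eqref{eq:null}.

\begin{theorem}\label{thm:lower}
For large $g$, let $x_g:=(t_{g+1}-t_g)\log\log t_g\,/\,t_g$.
\begin{enumerate}
\item[(a)] If $x_g\to\infty$, then under the benchmark every valid outcome-based algorithm satisfies
\[
\Prob\Big(\liminf_g|\D^g|/t_g>0\Big)\le2\alpha .
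\]
\item[(b)] Let $u<\alc/8$, and run CERT with the constant level $\alpha_j=u$ and the LORD stakes. Suppose that either (i) $K_g=1$ for all $g$ and $x_g\to0$, or (ii) $K_g=g^2$ and $t_g=2^g$ for all $g\ge1$. Then under the benchmark, $\liminf_g|\D^g|/t_g\ge1/4$ almost surely.
\end{enumerate}
\end{theorem}

In design (ii) we have $x_g\to\infty$, so both parts apply. The paths then provide a linear rate of discovery that the stopped e-values cannot.

When $K_g=1$, each experiment lasts one round, and every algorithm is outcome-based. The overlap threshold $t/\log\log t$ in \eqref{eq:overlap} is therefore sharp among all valid algorithms. In particular, take $K_g=1$, $u<\alc/8$ and groups of size about $t_g/\sqrt{\log\log t_g}$. Then \eqref{eq:cond} holds without its iterated logarithm, and yet (a) applies. For $\alpha<1/2$, that factor thus cannot be dropped.

\begin{proof}[Proof of (a)]
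We construct dependent experiments whose stopped e-values have exactly the benchmark law.

\emph{The construction.} Independently give each hypothesis type I, II or III, with probabilities $p$, $p$ and $1-2p$. Types I and III are null, and type II is non-null. For each group $g$, draw one independent null walk $Y^g$. Within the group, type I follows $Y^g$, type II follows $-Y^g$, and type III always steps down. For every fixed assignment of types, \eqref{eq:null} holds. Hence \eqref{eq:goal} also holds after averaging over the types.

Let $W_g$ indicate that $Y^g$ wins. The $W_g$ are i.i.d.\ with mean $p_0$. The winners in group $g$ are its type I experiments if $W_g=1$, and its type II experiments if $W_g=0$. Given $W=(W_g)$, wins are therefore i.i.d.\ with probability $p$, so $E=(E_j)$ has the benchmark law. Given both $W$ and $E$, a winner in a group with $W_g=1$ is certainly null. A loser in such a group is null with probability $(1-2p)/(1-p)\ge1/2$.

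\emph{Long runs of groups with $W_g=1$.} Put $h(g):=\lfloor\log g/(2\log(1/p_0))\rfloor$. Choose $g_1$ with $h(g_1)\ge1$, and let $g_{i+1}:=g_i+h(g_i)$. Window $i$ consists of groups $g_i+1,\dots,g_{i+1}$. We call it \emph{bad} if $W_g=1$ for all of them.

Windows are bad independently, with probabilities $p_0^{h(g_i)}\ge g_i^{-1/2}$. Since
\[
\sum_ig_i^{-1/2}\ge\sum_{g>g_1}\frac{g^{-1/2}}{h(g)}=\infty,
\]
there are almost surely infinitely many bad windows.

Each late window contains nearly all the hypotheses seen so far. Indeed, $t_g\le2^gt_1$ gives $\log\log t_g\le2\log g$ for large $g$. Using $\log y\ge(y-1)/2$ on $[1,2]$, we get $\log(t_{g+1}/t_g)\ge x_g/(4\log g)$. Summing over a window gives, for large $i$,
\[
\log\frac{t_{g_{i+1}}}{t_{g_i}}\ge\frac{h(g_i)}{4\log g_{i+1}}\,\inf_{g\ge g_i}x_g\longrightarrow\infty .
\]
Thus $\eta_i:=\sup_{i'\ge i}t_{g_{i'}}/t_{g_{i'+1}}\to0$.

\emph{The FDP at the end of a bad window.} Fix $c>0$ and $i$. Let $T$ be the last group of the first bad window with index at least $i$, so that $T$ is a function of $W$. Let $A_{c,i}$ be the event that $|\D^g|\ge ct_g$ for all $g\ge g_i$. On this event, at most $\eta_it_T\le(\eta_i/c)|\D^T|$ of the discoveries in $\D^T$ lie outside the bad window.

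Condition on $W$, $E$ and the algorithm's randomization, which together determine $A_{c,i}$ and $\D^T$. Each discovery inside the window is null with conditional probability at least $1/2$. Hence
\[
\alpha\ge\E[\FDP(\D^T)]\ge\tfrac12\,(1-\eta_i/c)\,\Prob(A_{c,i}).
\]
The algorithm is outcome-based, so $\Prob(A_{c,i})$ is the same as under the benchmark. Letting $i\to\infty$ and then $c\to0$ proves the claim.
\end{proof}

\begin{proof}[Proof of (b)]
The base algorithm rejects exactly the winners. During group $g+1$ we have $t(s)\le2t_g$, and $|\R_s|\ge(p-o(1))t_g$ by the strong law of large numbers. Lemma~\ref{lem:stakes} gives $\Vhat_s(\R_s)\le u\,t(s)$. Hence, almost surely,
\[
\liminf_s\frac{|\R_s|}{t(s)}\ge\frac p2,\qquad\limsup_s\frac{\Vhat_s(\R_s)}{|\R_s|}\le\frac{2u}{p}\le8u<\alc .
\]
It remains to show that $\D_s\supseteq\R_s$ eventually, since then $\liminf_g|\D^g|/t_g\ge p$. We condition on which hypotheses are null.

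In case (i), Assumption~\ref{ass:reg} holds with $n_j=1$ and $\kappa_j=u^{-2}$, and $x_g\to0$ implies \eqref{eq:overlap}. Corollary~\ref{cor:power} applies.

In case (ii), we first bound the durations. Let $X\in[0,2K_g]$ be the distance of a walk from the barrier that it drifts away from. Each step increases $X^2$ by at least one in conditional mean, so the expected duration from any state is at most $4K_g^2$. By Markov's inequality applied repeatedly, the walk outlasts $n_j:=16gK_g^2$ rounds with probability at most $4^{-g}$. By the Borel--Cantelli lemma, this happens in only finitely many groups.

Different groups have zero covariation. Truncating every experiment after $n_j$ rounds therefore changes $Q_s$ and $B_s$ by an almost surely bounded amount. The truncated experiments satisfy Assumption~\ref{ass:reg} with $b_j=O(g^{-2})$ and $\kappa_j=O(g)$. They have $a_j\le1$, and we may take $\rho_{jk}=0$ for $j\ne k$. During group $g$ we have $t=2^g$ and $\sum_{j\le t}b_j=O(t/g^2)$. Theorem~\ref{thm:cov} and \eqref{eq:det} then give, almost surely,
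\[
Q_s=O\big(gt+t^2/g\big),\qquad B_s=O(t/g^2).
\]
Since $\log\log t=O(\log g)$, condition \eqref{eq:cond} holds, and Theorem~\ref{thm:cert}(c) completes the proof.
\end{proof}

\end{document}
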